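# SHARP MULTIPLIER GROWTH IN SUBOPTIMALITY CONDITIONS FOR PROGRAMS WITH STRONGLY MONOTONE EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bao, Gupta and Mordukhovich obtained weak suboptimality conditions for programs constrained by $0\in G+Q$ without any qualification condition, and strong ones under such a condition. We determine what is lost without it for a class of well-posed problems. In this class $G(x,y)$ is locally bounded, strongly monotone in $y$ and Lipschitzian in $x$, $Q(y)$ is monotone, and equilibria exist for every $x$. The cost is Lipschitzian, and the other constraints involve only $x$. We show that the weak conditions hold with tolerance $\varepsilon$ and multipliers of size $O(\varepsilon^{-2})$. If $G(x,\cdot)$ is an $\alpha$-Hölder gradient, uniformly in $x$, the bound becomes $O(\varepsilon^{-2(1-\alpha)/(1+\alpha)})$. These exponents are attained by bilevel programs with a linear cost and three lower-level variables. For every modulus of continuity weaker than the Lipschitz one, we also construct a strongly convex lower-level objective whose gradient has that modulus and for which the strong conditions fail at *every feasible point*.

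*Key words and phrases:* equilibrium constraints, suboptimality conditions, coderivatives, unbounded multipliers, convex integration.

## 1. INTRODUCTION

We consider mathematical programs with equilibrium constraints (MPECs) of the form

$$\text{minimize }\ \varphi_0(x,y)\quad\text{subject to}\quad x\in\Omega,\quad 0\in G(x,y)+Q(y).\tag{1.1}$$

Here $X$ and $Y$ are real Hilbert spaces, and both the base $G\colon X\times Y\rightrightarrows Y$ and the field $Q\colon Y\rightrightarrows Y$ may be set-valued. Our main examples are bilevel programs with

$$X=Y=\Omega=\mathbb R^n,\qquad G(x,y)=\partial f(y)-x,\qquad Q(y)=N(y;\Theta),\tag{1.2}$$

where $f$ is finite and strongly convex and $\Theta$ is nonempty, closed and convex. The constraint then says that $y$ minimizes $f-\langle x,\cdot\rangle$ over $\Theta$.

Building on Ekeland [5] and Mordukhovich and Wang [15], Bao, Gupta and Mordukhovich [2] proved two results on almost optimal solutions of general MPECs. Their *weak* conditions [2, Theorem 3.2] evaluate the data at several nearby points, and the multiplier of the cost equals one although no qualification condition is imposed. Their *strong* conditions [2, Theorem 4.2] hold at a single nearby feasible point but require a qualification condition.

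This leaves two questions. The weak conditions give no bound on the remaining multipliers, so how large must these be? The strong conditions allow both a residual and a change of the point, so is the qualification condition needed when the lower level is well posed?

Some structure is necessary for the first question. If $y\in\mathbb R$ is minimized subject to $g(y)=0$, with $g$ smooth and increasing, the multiplier is about $-1/g'$ at a nearby point and can grow arbitrarily fast. We therefore assume strong monotonicity.

Let us recall the closest work. Vanderwerff and Zhu [16] showed that strong fuzzy rules fail in infinite dimensions, whereas the obstructions below are finite-dimensional. Mehlitz [12] and Kruger and Mehlitz [9] derive approximate stationarity and give conditions under which it implies M-stationarity. Stationarity in the presence of unbounded multipliers is analyzed by Benko and Mehlitz [3] and, for bilevel programs, by Bai, Zeng and Zhang [1]. For smooth bases, exact optimality conditions under calmness-type assumptions are given in [7, 18]. The underlying second-order calculus and its qualification condition are studied in [14]. We know of no earlier sharp growth rate for the multipliers in (1.1), and of no example of form (1.2) in which approximate M-stationarity fails on the whole feasible set.

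For $\alpha\in[0,1]$ put

$$\kappa:=\frac{1-\alpha}{1+\alpha}.$$

The value $\alpha=0$ corresponds to a locally bounded set-valued base, and $\alpha>0$ to an $\alpha$-Hölder gradient. Let $\nu$ be the permitted displacement of the points and $\gamma$ the permitted residual. We prove the following.

- Under assumptions (A1)–(A4) of Section 3, every $\nu\gamma/16$-optimal solution satisfies the weak conditions with multipliers of size at most $C(\nu\gamma)^{-\kappa}$, for small $\nu$ and $\gamma$. The constant does not depend on the dimension (Theorem 3.2).
- For each $\alpha<1$ and each power relation between $\nu$ and $\gamma$, one fixed problem (1.2) in $\mathbb R^3$ attains this order at a global minimizer (Theorem 4.3). For $\alpha=0$ the lower-level multiplier is prescribed, as it is in [2]. For $\alpha>0$ it is unique.
- For problems (1.2) with $C^1$ costs and finite optimal value, a modulus of continuity of $\nabla f$ guarantees the strong conditions if and only if it forces $\nabla f$ to be Lipschitzian. For any other modulus there is a problem in $\mathbb R^3$ in which every feasible point is optimal and none satisfies the strong conditions with $\varepsilon<1/10$ (Theorem 5.3).

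Section 2 collects definitions and tools. Sections 3 and 4 prove the upper and lower bounds, and Section 5 treats the strong conditions.

Products of the spaces $X$ and $Y$ carry the sum norm, $\mathbb B$ is the closed unit ball, and $\iota_\Xi$ is the indicator function of $\Xi$. The positive constants $c$ and $C$ may change from line to line. We fix a smooth function $\chi\colon[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

## 2. VARIATIONAL TOOLS

We use the constructions of [13]. A vector $v^*$ belongs to the Fréchet normal cone $\widehat N(v;\Xi)$ if $\langle v^*,v'-v\rangle\le o(\|v'-v\|)$ for $v'\in\Xi$. The Fréchet subdifferential is denoted by $\widehat\partial$, and the Fréchet coderivative is

$$\widehat D^*F(v,z)(z^*):=\{v^*\mid (v^*,-z^*)\in\widehat N((v,z);\operatorname{gph}F)\}.$$

In finite dimensions, limits of such elements at nearby points form the limiting normal cone $N$ and the limiting coderivative $D^*$. For the base in (1.2), a linear change of variables gives

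$$\widehat D^*G(x,y,z)(p)=\{-p\}\times\widehat D^*(\partial f)(y,z+x)(p),\tag{2.1}$$

and the same formula holds for $D^*$. If $\Theta$ is a subspace, then $\operatorname{gph}Q=\Theta\times\Theta^\perp$, so both coderivatives of $Q$ take their values in $\Theta^\perp$.

A feasible point is *$\delta$-optimal* if its cost is less than the optimal value plus $\delta$.

**Definition 2.1.** (certificates). Let $(\bar x,\bar y)$ be feasible for (1.1), and let $\bar z\in G(\bar x,\bar y)\cap(-Q(\bar y))$. A *$(\nu,\gamma)$-certificate* at $(\bar x,\bar y,\bar z)$ consists of points

$$(x_0,y_0),\quad x_\Omega\in\Omega,\quad (x_G,y_G,z_G)\in\operatorname{gph}G,\quad (y_Q,z_Q)\in\operatorname{gph}Q$$

within distance $\nu$ of $(\bar x,\bar y)$, $\bar x$, $(\bar x,\bar y,\bar z)$ and $(\bar y,-\bar z)$, respectively, and of dual elements

$$(x_0^*,y_0^*)\in\widehat\partial\varphi_0(x_0,y_0),\qquad x_\Omega^*\in\widehat N(x_\Omega;\Omega),$$

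$$(x_G^*,y_G^*)\in\widehat D^*G(x_G,y_G,z_G)(z_G^*),\qquad y_Q^*\in\widehat D^*Q(y_Q,z_Q)(z_Q^*)$$

such that

$$\|x_0^*+x_G^*+x_\Omega^*\|\le\gamma,\qquad \|y_0^*+y_G^*+y_Q^*\|\le\gamma,\qquad \|z_G^*-z_Q^*\|\le\gamma.\tag{2.2}$$

Its *size* is the largest norm of its dual elements.

In finite dimensions, and up to the sign convention for $z_Q$, the weak conditions of [2] for (1.1) assert that certificates exist.

Our upper bound uses two classical results. The first is from [5]. For the second, see [6] and [13, Theorem 2.33].

**Theorem 2.2.** (Ekeland's principle). *Let $F$ be lower semicontinuous and bounded below on a closed subset $\Xi$ of a Banach space, let $F(\bar w)<\inf_\Xi F+\epsilon$ with $\bar w\in\Xi$, and let $r>0$. Then some $\widehat w\in\Xi$ with $\|\widehat w-\bar w\|\le r$ minimizes $F+(\epsilon/r)\|\cdot-\widehat w\|$ on $\Xi$.*

**Theorem 2.3.** (semi-Lipschitzian fuzzy sum rule). *Let $\phi_1,\dots,\phi_k$ be lower semicontinuous on an Asplund space, all but one being Lipschitzian near $\widehat w$. Suppose that their sum has a finite local minimum at $\widehat w$. Then for each $\eta>0$ there are $w_i\in\widehat w+\eta\mathbb B$ and $w_i^*\in\widehat\partial\phi_i(w_i)$ with $\|\sum_i w_i^*\|\le\eta$.*

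## 3. WEAK SUBOPTIMALITY CONDITIONS: THE UPPER BOUND

Fix $(\bar x,\bar y,\bar z)$ as in Definition 2.1 and numbers $\ell\ge1$ and $\alpha\in[0,1]$. We assume the following.

**(A1)** $\varphi_0$ is $\ell$-Lipschitzian, and $\Omega$, $\operatorname{gph}G$ and $\operatorname{gph}Q$ are closed.

**(A2)** $Q$ is monotone, the inclusion $0\in G(x,y)+Q(y)$ has a solution $y=S(x)$ for every $x$, and
$$\|y-y'\|^2\le\ell\langle z-z',y-y'\rangle\quad\text{for all } z\in G(x,y),\ z'\in G(x,y').$$

**(A3)** $G(x,y)\subset G(x',y)+\ell\|x-x'\|\mathbb B$ for all $x,x',y$.

**(A4)** If $x\in\bar x+\mathbb B$, $y,y'\in\bar y+\mathbb B$, $z\in G(x,y)$ and $z'\in G(x,y')$, then
$$\|z-z'\|^{1+\alpha}\le\ell\langle z-z',y-y'\rangle^\alpha\qquad(0^0:=1).$$

For $\alpha=0$, assumption (A4) holds when $G$ is bounded on these balls. For $\alpha>0$ it is the standard cocoercivity of Hölder gradients, which we verify in the local form needed here.

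Let $\phi$ be convex, with $\nabla\phi$ being $\alpha$-Hölder with constant $H$ on $\bar y+3\mathbb B$. For $y,y'\in\bar y+\mathbb B$ with $g:=\nabla\phi(y)-\nabla\phi(y')\ne0$, put $r:=(\|g\|/2H)^{1/\alpha}\le2$. The function $\tilde\phi:=\phi-\langle\nabla\phi(y'),\cdot\rangle$ is minimal at $y'$, so

$$\tilde\phi(y)-\langle g,y-y'\rangle\le\tilde\phi(y')\le\tilde\phi(y-rg/\|g\|)\le\tilde\phi(y)-r\|g\|/2.$$

Thus $\|g\|^{1+\alpha}\le2^{1+\alpha}H\langle g,y-y'\rangle^\alpha$. In particular, every problem (1.2) with a Lipschitzian cost satisfies (A1)–(A4) with $\alpha=0$ and some $\ell$. It satisfies them with a given $\alpha>0$ if $\nabla f$ is locally $\alpha$-Hölder.

We combine an error bound with penalization, an approach that is well established for MPECs [11]. Put

$$\Xi:=\Omega\times\operatorname{gph}G\times\operatorname{gph}Q,\qquad \bar w:=(\bar x,\bar x,\bar y,\bar z,\bar y,-\bar z),$$

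and for $w=(x,x_1,y_1,z_1,y_2,z_2)$ let

$$D(w):=\|x-x_1\|+\|y_1-y_2\|+\|z_1+z_2\|.$$

**Lemma 3.1.** (decoupled error bound). *Under* (A2)–(A4) *there is $C=C(\ell,\alpha)$ such that*

$$\|y_1-S(x)\|\le C\,D(w)^{(1+\alpha)/2}\quad\text{for all } w\in\Xi \text{ with } \|w-\bar w\|\le\ell^{-2}.$$

*Proof.* Let $y=S(x)$ and $z\in G(x,y)\cap(-Q(y))$. By (A3) there is $\tilde z\in G(x,\bar y)$ with $\|\tilde z-\bar z\|\le\ell\|x-\bar x\|$. Monotonicity of $Q$ gives $\langle z-\bar z,y-\bar y\rangle\le0$. Hence

$$\|y-\bar y\|^2\le\ell\langle z-\tilde z,y-\bar y\rangle\le\ell^2\|x-\bar x\|\,\|y-\bar y\|,$$

so $y\in\bar y+\mathbb B$. Also $D:=D(w)\le\|w-\bar w\|\le1$.

Choose $z'\in G(x,y_1)$ with $\|z'-z_1\|\le\ell\|x-x_1\|$, so that $\|z'+z_2\|\le\ell D$. Put $E:=\langle z'-z,y_1-y\rangle$. Then

$$E=\langle z'-z,y_1-y_2\rangle+\langle z'+z_2,y_2-y\rangle-\langle z_2+z,y_2-y\rangle.$$

The last inner product is nonnegative by monotonicity of $Q$. Using (A4) and $\|y_1-y\|^2\le\ell E$, we obtain

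$$E\le C\big(DE^{\alpha/(1+\alpha)}+D^2+DE^{1/2}\big).$$

One of the three terms on the right is at least $E/3$. Since $D\le1$, each case gives $E\le CD^{1+\alpha}$, and the claim follows. ■

**Theorem 3.2.** (weak conditions with a multiplier bound). *Assume* (A1)–(A4), *and let $0<\nu\le\ell^{-2}$ and $0<\gamma\le1$. If $(\bar x,\bar y)$ is $\nu\gamma/16$-optimal for* (1.1), *then there is a $(\nu,\gamma)$-certificate at $(\bar x,\bar y,\bar z)$ of size at most $C(\nu\gamma)^{-\kappa}$, where $C$ depends only on $\ell$ and $\alpha$.*

*Proof.* Let $v$ be the optimal value, $\delta:=\nu\gamma/16$, and $\Xi_0:=\Xi\cap(\bar w+\ell^{-2}\mathbb B)$. Since $(x,S(x))$ is feasible for $x\in\Omega$, Lemma 3.1 gives

$$\varphi_0(x,y_1)\ge v-C_1D(w)^{(1+\alpha)/2}\quad\text{on }\Xi_0,$$

with $C_1=C_1(\ell,\alpha)$. Every $\xi\ge0$ satisfies $\xi\le\delta+\delta^{-\kappa}\xi^{1+\kappa}$, and $1+\kappa=2/(1+\alpha)$. With $M:=C_1^{1+\kappa}\delta^{-\kappa}$ we therefore have

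$$F(w):=\varphi_0(x,y_1)+MD(w)\ge v-\delta\quad\text{on }\Xi_0,\qquad F(\bar w)<v+\delta.$$

Theorem 2.2 with $\epsilon=2\delta$ and $r=\nu/2$ yields a point $\widehat w$ within $\nu/2$ of $\bar w$ that is a local minimizer of

$$\varphi_0(x,y_1)+MD(w)+\tfrac\gamma4\|w-\widehat w\|+\iota_\Xi(w).$$

Apply Theorem 2.3 with $\eta=\min\{\nu/2,\gamma/4\}$. The resulting points lie within $\nu$ of $\bar w$.

Every subgradient of $MD$ has the form $(a_1,-a_1,a_2,a_3,-a_2,a_3)$ with $\|a_i\|\le M$. Write the Fréchet normal to the product $\Xi$ as $(x_\Omega^*,x_G^*,y_G^*,-z_G^*,y_Q^*,-z_Q^*)$. Then each of the six vectors

$$x_0^*+a_1+x_\Omega^*,\quad x_G^*-a_1,\qquad y_0^*+a_2+y_G^*,\quad y_Q^*-a_2,\qquad z_G^*-a_3,\quad a_3-z_Q^*$$

has norm at most $\gamma/2$. Adding them in pairs gives (2.2), and the size is at most $M+\ell+1$. ■

## 4. WEAK SUBOPTIMALITY CONDITIONS: THE LOWER BOUND

Fix $\alpha\in[0,1)$ and $\theta\in[0,1]$, and put $\beta:=1-\kappa$. We build the lower-level objective from a function $j(t,s,\zeta)$ in which $\zeta$ is a dual variable. Convexity of $j$ in $t$ will force a multiplier of order $\rho^{-\kappa}$, where $\rho$ is an anisotropic distance. The dependence on $s$ will force $\rho\le C\nu\gamma$. Define

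$$
\begin{array}{llll}
\rho(t,\zeta):=(t^2+|\zeta|^{2/\beta})^{1/2}, & I:=\mathbb R, & \bar\zeta:=0 & \text{if }\alpha>0,\\
\rho(t,\zeta):=|t|, & I:=[0,1], & \bar\zeta:=1/2 & \text{if }\alpha=0.
\end{array}
$$

Letter subscripts on functions denote partial derivatives. For $\alpha>0$, we say that $u\in C^2(\mathbb R^2\setminus\{0\})$ has *degree* $k$ if $u(\sigma t,\sigma^\beta\zeta)=\sigma^ku(t,\zeta)$ for all $\sigma>0$. Since $2/\beta>2$, the function $\rho$ has degree one. Differentiation in $t$ lowers the exponent by $1$, and differentiation in $\zeta$ lowers it by $\beta$. Signs and bounds of derivatives can thus be checked on the compact curve $\Sigma:=\{\rho=1\}$.

**Lemma 4.1.** (a separately convex function). *For $\alpha>0$ there is a function $u$ of degree two such that $u_{tt}>0$, $u_{\zeta\zeta}>0$, and $u_t<0$ wherever $u_\zeta=0$.*

*Proof.* Let $1/L:=\max_\Sigma t\zeta$ and $b:=\rho^{1+\beta}-Lt\zeta$. Then $b\ge0$ has degree $1+\beta$, and its zeros lie in $\{t\zeta>0\}$. By symmetry and scaling, $b(t,\cdot)$ has a zero for each $t>0$.

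The function $(t^2+v^2)^{(1+\beta)/2}$ has positive pure second derivatives off the origin and increases in $v\ge0$. Substituting the convex function $v=|\zeta|^{1/\beta}$ gives $b_{tt}>0$ and $b_{\zeta\zeta}\ge0$, the latter strictly if $\zeta\ne0$. For $\zeta=0$ we have $b_\zeta=-Lt\ne0$.

Put $q:=2/(1+\beta)>1$. Where $b>0$,

$$\nabla^2(b^q)=qb^{q-1}\nabla^2b+q(q-1)b^{q-2}\nabla b\otimes\nabla b,$$

so both pure second derivatives of $b^q$ are positive there. A nonnegative $C^2$ function satisfies $\|\nabla b\|^2\le Cb$ locally. Hence $b^q$ is $C^2$ off the origin, with zero Hessian where $b=0$. At those points $\nabla b=0$, so $b\rho^{1-\beta}$ has positive pure second derivatives.

By compactness of $\Sigma$, we can choose first $\eta_1>0$ and then $\eta_2>0$ so small that

$$u:=b^q+\eta_1b\rho^{1-\beta}-\eta_2t\rho$$

has positive pure second derivatives. This function has degree two and is positive for $t\le0$. For $t>0$, the function $u(t,\cdot)$ takes a negative value.

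Suppose that $u_\zeta=0$ at some point. Euler's identity then reads $tu_t=2u$, which excludes $t=0$ and gives $u_t<0$ if $t<0$. If $t>0$, the point minimizes the convex function $u(t,\cdot)$. So $u<0$, and again $u_t<0$. ■

**Lemma 4.2.** (the generating function). *There is $j\in C^1(\mathbb R^2\times I)$ such that $\nabla j=0$ where $\rho=0$, while on $\{\rho>0\}$ the function $j$ is $C^2$ and has the following properties.*

(a) $|j_{tt}|+|j_{ts}|+|j_{ss}|\le C$ *and* $|j_{t\zeta}|+|j_{s\zeta}|\le C\rho^\kappa$.

(b) $j_{tt}\ge c$ *if* $|\zeta-\bar\zeta|\le1/4$.

(c) *If $(\alpha,\theta)\ne(0,1)$, $|\zeta-\bar\zeta|\le1/4$, $\rho<1$ and $|s|<\rho^\theta$, then*
$$|j_{tt}j_{s\zeta}-j_{ts}j_{t\zeta}|\ge c\rho^{1-\theta+\kappa}.$$

(d) *If $\alpha>0$, then $c\rho^{2\kappa}\le j_{\zeta\zeta}\le C\rho^{2\kappa}$, and $j_t<0$ wherever $j_\zeta=0$. If $\alpha=0$, then $j=\zeta g(t,s)$ with $g\ge t^2/2$ and $g(0,s)=0$.*

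*Proof.* Let first $\alpha>0$, and take $u$ from Lemma 4.1. There are $c_1,C_1>0$ with $u_{tt}\ge2c_1$ and $|u_{t\zeta}|\le\frac12C_1\rho^\kappa$. Put $a:=1-\theta+\kappa\in(0,2)$, and for $\mu\in(0,1)$ let

$$\tilde\rho:=\rho(\mu t,\zeta)\ge\mu\rho,\qquad m:=\zeta\tilde\rho^{\,a}.$$

Then $m$ has degree $2-\theta$, with $m_\zeta\ge\tilde\rho^{\,a}$ and $|m_t|\le2\mu\tilde\rho^{\,a-\kappa}$. Hence $\rho^\kappa|m_t|\le2\mu^\beta\tilde\rho^{\,a}$. Fix $\mu$ with $4C_1\mu^\beta\le c_1$, and set

$$P:=\chi(\rho)\,\chi(|s|/\rho^\theta)\,s\,m.\tag{4.1}$$

Without the factor $\chi(\rho)$, this function is multiplied by $\sigma^2$ under $(t,s,\zeta)\mapsto(\sigma t,\sigma^\theta s,\sigma^\beta\zeta)$, and its restriction to $\{\rho=1\}$ has compact support. Since $\theta\le1$ and $P=0$ for $\rho\ge2$, it follows that

$$|\partial_t^i\partial_s^k\partial_\zeta^lP|\le C\rho^{2-i-k-l\beta},\qquad i+k+l\le2.\tag{4.2}$$

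Let $j:=u+\eta P$, extended by zero to $\{\rho=0\}$. The function $u$ also satisfies (4.2), which gives the stated regularity and (a).

For small $\eta>0$ we have $j_{tt}\ge c_1$, $|j_{t\zeta}|\le C_1\rho^\kappa$, and the bounds on $j_{\zeta\zeta}$. By Lemma 4.1 and compactness,

$$\rho^{\beta-2}|u_\zeta|+\rho^{-1}\max\{-u_t,0\}\ge c.$$

By (4.2), this inequality persists for $j$, with $c/2$, when $\eta$ is small. This proves (b) and (d). In the region described in (c) we have $P=sm$, so

$$j_{tt}j_{s\zeta}-j_{ts}j_{t\zeta}=\eta(j_{tt}m_\zeta-m_tj_{t\zeta})\ge\tfrac12\eta c_1\tilde\rho^{\,a}\ge c\rho^a.$$

Now let $\alpha=0$. Use (4.1) with $m:=|t|^{2-\theta}$, so that (4.2) holds again. Put $g:=t^2+\eta P$, extended by zero to $t=0$, and $j:=\zeta g$. For small $\eta$, properties (a), (b) and (d) follow from (4.2). In the region described in (c),

$$|j_{tt}j_{s\zeta}-j_{ts}j_{t\zeta}|=\zeta\eta m\,\big|g_{tt}-(2-\theta)g_t/t\big|\ge\zeta\eta m\,\big(2(1-\theta)-C\eta\big).$$

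This proves (c) for $\theta<1$ and small $\eta$. ■

**Theorem 4.3.** (sharpness of the multiplier bound). *Let $\alpha\in[0,1)$ and $\theta\in[0,1]$. There is a problem* (1.1), (1.2) *with $n=3$, a linear cost and a plane $\Theta$ that has the following properties.*

(i) *The origin is a global minimizer. If $\alpha>0$, then $\nabla f$ exists and is locally $\alpha$-Hölder.*

(ii) *There are $\bar z\in G(0,0)\cap(-Q(0))$ and $c_0,c>0$ such that, for every $\delta\in(0,1]$, every $(\nu,\gamma)$-certificate at $(0,0,\bar z)$ with*
$$\nu\le c_0\delta^\theta,\qquad\gamma\le c_0\delta^{1-\theta}$$
*has size at least $c\,\delta^{-\kappa}$.*

*Proof.* **Step 1: the problem.** Take $j$ from Lemma 4.2. By (a), there is $K>1$ such that $\nabla_{(t,s)}j(\cdot,\cdot,\zeta)$ is $(K-1)$-Lipschitzian for all $\zeta\in I$. For $y=(t,s,d)$ define

$$f(y):=\frac K2\|y\|^2+\max_{\zeta\in I}\{\zeta d-j(t,s,\zeta)\},\qquad\Theta:=\{d=0\},\qquad\varphi_0(x,y):=x_1-Kt.$$

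Then $f-\frac12\|\cdot\|^2$ is a supremum of convex functions, so $f$ is strongly convex. Consider the pairs

$$y=(t,s,j_\zeta),\qquad\xi=Ky+(-j_t,-j_s,\zeta),\qquad(t,s,\zeta)\in\mathbb R^2\times I.\tag{4.3}$$

Let $\alpha>0$. By (d), $j_{\zeta\zeta}\ge c|\zeta|^{1/\alpha-1}$, and hence

$$|j_\zeta(t,s,\zeta)-j_\zeta(t,s,\zeta')|\ge c|\zeta-\zeta'|^{1/\alpha}.$$

By (a) and (d), $\nabla j$ is locally Lipschitzian. So the maximum defining $f$ is attained at the unique solution $\zeta$ of $j_\zeta=d$, and this solution is locally $\alpha$-Hölder in $y$. Therefore (4.3) gives a locally $\alpha$-Hölder selection of $\partial f$. A convex function with a continuous subgradient selection is $C^1$, so (4.3) describes exactly $\operatorname{gph}\nabla f$. At a feasible point, $j_\zeta=0$ and $x_1=\xi_1$, whence $\varphi_0=-j_t\ge0$ by Lemma 4.2.

Let $\alpha=0$. Then $f=\frac K2\|y\|^2+\max\{0,d-g(t,s)\}$. All pairs (4.3) lie in $\operatorname{gph}\partial f$, and they include every pair of this graph with $0<\xi_3-Kd<1$. At a point of $\Theta$, either $t\ne0$ and the maximum vanishes nearby, or $t=0$ and $g_t=0$. So $\varphi_0=0$ at all feasible points.

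In both cases (i) holds, and $\bar z:=(0,0,\bar\zeta)$ belongs to $G(0,0)\cap(-Q(0))$.

**Step 2: testing a certificate.** Take a certificate as in (ii), with $c_0<1$ small. The constants $c$ and $C$ below do not depend on $c_0$ or $\delta$.

The pair $(y_G,z_G+x_G)\in\operatorname{gph}\partial f$ has the form (4.3) with

$$|t|,|s|\le\nu,\qquad|\zeta-\bar\zeta|\le K\nu\le1/4,\qquad\rho<1.$$

Put $p:=z_G^*$ and $(w_1,w_2,\lambda):=y_G^*-Kp$. By (2.1), (2.2) and $y_Q^*\in\Theta^\perp$,

$$\|p-(1,0,0)\|\le\gamma,\qquad|w_1|,|w_2|\le(K+1)\gamma.\tag{4.4}$$

The vector $(y_G^*,-p)$ is a Fréchet normal to $\operatorname{gph}\partial f$. Test it on the pairs (4.3) with $\zeta$ fixed, which depend on the other two variables in a locally Lipschitzian way. We find that

$$H(t',s'):=w_1t'+w_2s'+(\lambda j_\zeta+p_1j_t+p_2j_s)(t',s',\zeta)$$

satisfies

$$H(t',s')\le H(t,s)+o(|t'-t|+|s'-s|).\tag{4.5}$$

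Suppose that $\rho=0$. Then $t=0$ and $\rho(t',\zeta)=t'$ for $t'>0$. Integrating (a) and (b) gives $j_t\ge ct'$, $|j_s|\le Ct'$ and $|j_\zeta|\le C(t')^{1+\kappa}$ at $(t',s,\zeta)$. Thus

$$H(t',s)-H(0,s)\ge(c-C\gamma)t'-o(t'),$$

which contradicts (4.5) for small $c_0$.

Hence $\rho>0$, and (4.5) gives $\nabla H(t,s)=0$. By (a) and (4.4),

$$|j_{tt}+\lambda j_{t\zeta}|\le C\gamma,\qquad|j_{ts}+\lambda j_{s\zeta}|\le C\gamma.\tag{4.6}$$

**Step 3: the estimate.** For small $c_0$, the first inequality in (4.6), together with (a) and (b), gives

$$|\lambda|\ge c\rho^{-\kappa}.\tag{4.7}$$

We claim that $\rho\le\delta$. If $(\alpha,\theta)=(0,1)$, then $\rho=|t|\le\nu\le\delta$. In the other cases suppose that $\rho>\delta$. Then $|s|\le\nu<\rho^\theta$ and $\gamma\le c_0\rho^{1-\theta}$. Eliminating $\lambda$ from (4.6) and using (a) and (c), we get

$$c\rho^{1-\theta+\kappa}\le|j_{tt}j_{s\zeta}-j_{ts}j_{t\zeta}|\le C\gamma\rho^\kappa\le Cc_0\rho^{1-\theta+\kappa}.$$

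This is impossible for small $c_0$, which proves the claim. The size of the certificate is at least $|\lambda|/(K+1)$, so (4.7) yields (ii). ■

**Remark 4.4.** (the resulting rates). The example satisfies (A1)–(A4). With $\theta=1/2$, Theorems 3.2 and 4.3 show that its smallest $(\varepsilon,\varepsilon)$-certificates have size of exact order $\varepsilon^{-2\kappa}$ as $\varepsilon\downarrow0$. With $\theta=1$ and a fixed small residual, as in [2, Theorem 3.2], the exact order is $\nu^{-\kappa}$.

The examples with $\alpha>0$ have a unique $\bar z$ and also belong to the class $\alpha=0$. Letting $\alpha\downarrow0$ shows that the exponent $2$ for that class cannot be lowered even if $\bar z$ may be chosen freely.

## 5. STRONG SUBOPTIMALITY CONDITIONS

Consider (1.1), (1.2) with $f$ and $\varphi_0$ of class $C^1$. The *strong $\varepsilon$-conditions* [2, (4.7), (4.8)] hold at a feasible point $(x,y)$ if, with $z=\nabla f(y)-x$, there are

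$$(x_G^*,y_G^*)\in D^*G(x,y,z)(z_G^*),\qquad y_Q^*\in D^*Q(y,-z)(z_Q^*)$$

such that

$$\|\nabla\varphi_0(x,y)+(x_G^*,y_G^*+y_Q^*)\|\le\varepsilon,\qquad\|z_G^*-z_Q^*\|\le\varepsilon.\tag{5.1}$$

In this setting, [2, Theorem 4.2] states that each $\varepsilon^2$-optimal solution lies within $\varepsilon$ of another one satisfying these conditions. Its qualification condition requires, at almost optimal points, that coderivative elements with $z_G^*=z_Q^*$, $x_G^*=0$ and $y_G^*+y_Q^*=0$ all vanish.

Since the point may move, a singularity at one minimizer need not contradict this conclusion. We shall make every feasible point singular. The idea is related to Whitney's function that is nonconstant on an arc of critical points [17], and to the loss of smoothness under projection studied by Kiselman [8]. The curve we need is built by Kuiper's corrugations [10], in the form used in [4].

Identify $\mathbb R^2$ with $\mathbb C$. Let $\tau>0$ be a small absolute constant, and put $A_n:=1+n\tau^2$. The constants $C$ and those in $O(\tau)$ below are independent of $n$ and $\tau$.

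**Lemma 5.1.** (a corrugated curve). *Given positive numbers $\bar r_n$, there are $r_n\in(0,\bar r_n]$ with $r_{n+1}\le r_n/4$ and smooth $2\pi$-periodic functions $v_n\colon\mathbb R\to\mathbb C$, $n\ge1$, such that the curves $\zeta_n(t):=t+\sum_{i\le n}v_i(t)$ satisfy*

$$|v_n|\le C\tau r_n,\quad|v_n'|\le C\tau,\quad|v_n''|\le\frac{C\tau}{r_n},\quad\max_t\Big|\frac{|\zeta_n'(t)|^2}{A_n}-1\Big|<\tau.\tag{5.2}$$

*The limit $\zeta:=\lim\zeta_n$ is not constant on any interval.*

*Proof.* Start with $\zeta_0(t)=t$, and suppose that $\zeta_{n-1}$ has been constructed. The mean $J(b)$ of $e^{ib\cos\sigma}$ over a period is real and equals $1-b^2/4+O(b^4)$. So there is $0<b\le2\tau A_n^{-1/2}$ with $J(b)^2=A_{n-1}/A_n$. Put

$$g(\sigma):=e^{ib\cos\sigma}/J(b),\qquad\Gamma(\sigma):=\int_0^\sigma(g-1).$$

Then $\Gamma$ is periodic, $|g|^2=A_n/A_{n-1}$, and $|\Gamma|+|g-1|+|g'|\le Cb$.

For $1/r\in\mathbb N$ let $v_n(t):=r\,\zeta_{n-1}'(t)\,\Gamma(t/r)$. As $r\to0$, uniformly in $t$,

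$$\zeta_n'(t)=\zeta_{n-1}'(t)g(t/r)+o(1),\qquad rv_n''(t)=\zeta_{n-1}'(t)g'(t/r)+o(1).$$

Since $b|\zeta_{n-1}'|\le C\tau$, every sufficiently small $r=r_n$ gives (5.2). We may also require $|\zeta_{n-1}(t+r_n)-\zeta_{n-1}(t)|\ge r_n/2$ for all $t$.

Finally, $|\zeta-\zeta_{n-1}|\le C\tau r_n$. For small $\tau$ it follows that $\zeta(t+r_n)\ne\zeta(t)$ for all $t$ and $n$. ■

Given $\omega\colon(0,\infty)\to(0,\infty)$, we say that $\nabla f$ *has modulus* $\omega$ if there is $r_0>0$ such that $\|\nabla f(y)-\nabla f(y')\|\le\omega(\|y-y'\|)$ whenever $0<\|y-y'\|\le r_0$.

**Lemma 5.2.** (a gap in the generalized Hessian). *Let $\omega(r)/r\to\infty$ as $r\downarrow0$, and let $\Theta$ be the first coordinate axis of $\mathbb R^3$. There is a strongly convex $f\in C^1(\mathbb R^3)$ such that $\nabla f$ has modulus $\omega$, $f(t,0,0)=t^2$, and*

$$w_1\le\tfrac32p_1\quad\text{whenever}\quad y\in\Theta,\quad p_1>0,\quad w\in D^*(\nabla f)(y)(p).\tag{5.3}$$

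*Proof.* **Step 1: construction.** Apply Lemma 5.1 with $\bar r_n$ chosen so that $\omega(r)\ge n^2r$ for $r\le\bar r_n$. For $y=(t,d)\in\mathbb R\times\mathbb R^2$ define

$$h^n(t,d):=\chi(|d|/r_n)\Big(\langle v_n(t),d\rangle+\frac{\tau^2}2|d|^2\Big),$$

$$h:=td_1+\tfrac12|d|^2+\sum_{n\ge1}h^n,\qquad f:=h+\|y\|^2.$$

Each $h^n$ is smooth and vanishes for $|d|\ge2r_n$. By (5.2),

$$|h^n|\le C\tau r_n^2,\qquad\|\nabla h^n\|\le C\tau r_n,\qquad\|\nabla^2h^n\|\le C\tau.$$

Hence $h\in C^1$, $h(t,0)=0$ and $\nabla h(t,0)=(0,\zeta(t))$. If $r:=\|y-y'\|\in(r_{n+1},r_n]$, then

$$\|\nabla f(y)-\nabla f(y')\|\le Cr+C\sum_{i\ge1}\min\{r,r_i\}\le Cnr.$$

This is at most $\omega(r)$ for large $n$.

**Step 2: the Hessian off the axis.** For $d\ne0$, let $n=n(d)$ be the number of indices $i$ with $|d|<r_i$. Near $(t,d)$, the terms $h^i$ with $i\ge n+2$ vanish, and

$$h=\langle\zeta_n(t),d\rangle+\tfrac12A_n|d|^2+h^{n+1}.$$

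Moreover, $|\langle\zeta_n'',d\rangle|\le C\tau\sum_{i\le n}|d|/r_i\le C\tau$. Therefore

$$h_{tt}=O(\tau),\qquad h_{td}=\zeta_n'(t)+O(\tau),\qquad h_{dd}=A_n\,\mathrm{Id}+O(\tau).$$

By (5.2), the Schur complement $R:=h_{tt}-\langle h_{td},h_{dd}^{-1}h_{td}\rangle$ equals $-1+O(\tau)$. Fix $\tau$ so small that

$$h_{dd}\ge\tfrac12\mathrm{Id},\qquad-\tfrac32\le R\le-\tfrac12,\qquad|h_{dd}^{-1}h_{td}|\le\epsilon(d):=2A_{n(d)}^{-1/2}.\tag{5.4}$$

Note that $\epsilon(d)\to0=:\epsilon(0)$ as $d\to0$.

The function $h+\frac34t^2$ has a positive semidefinite Hessian off $\Theta$. It is thus convex on every line missing $\Theta$, and by continuity on all lines. So $f$ is strongly convex. In the same way, $h(t,\cdot)-\frac14|\cdot|^2$ is convex for each $t$.

**Step 3: level curves of $h_d$.** Fix $\xi\in\mathbb R^2$. By the uniform strong convexity just proved, the equation $h_d(t,d)=\xi$ has a unique solution $d(t)$, which is continuous in $t$. Put $u(t):=h_t(t,d(t))$. Where $d(t)\ne0$, the implicit function theorem and (5.4) give

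$$|d'(t)|\le\epsilon(d(t)),\qquad u'(t)=R\in[-\tfrac32,-\tfrac12].\tag{5.5}$$

On the closed set $T:=\{t\mid d(t)=0\}$ we have $u=0$ and $\zeta=\xi$. By Lemma 5.1, $T$ contains no interval. If $T$ had two points, its complement would have a bounded component. The function $u$ would vanish at both ends of this component and decrease strictly inside it, which is impossible.

So $T$ has at most one point. It follows that all difference quotients of $u$ lie in $[-\frac32,-\frac12]$. If $T=\{t_0\}$, then $d'(t)\to0$ as $t\to t_0$, whence $d'(t_0)=0$. Thus the first inequality in (5.5) holds for every $t$.

**Step 4: coderivatives.** Let $w\in\widehat D^*(\nabla f)(y)(p)$ at an arbitrary point $y=(t,d)$, with $p_1>0$. Move along the curve from Step 3 through $y$, increasing $t$ by $\Delta t>0$. The increments satisfy

$$\Delta(\nabla f)=2\Delta y+(\Delta u,0),\qquad\|\Delta y\|+|\Delta u|\le C\Delta t.$$

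The definition of Fréchet normals gives $\langle w-2p,\Delta y\rangle-p_1\Delta u\le o(\Delta t)$. Since $\Delta u\le-\Delta t/2$, dividing by $\Delta t$ and letting $\Delta t\downarrow0$ yields

$$w_1-\tfrac32p_1\le\|w-2p\|\,\epsilon(d).$$

Passing to limits as $d\to0$ proves (5.3). ■

**Theorem 5.3.** (the Lipschitz threshold for strong conditions). *Let $\omega\colon(0,\infty)\to(0,\infty)$.*

(i) *Suppose that $\liminf_{r\downarrow0}\omega(r)/r<\infty$. In every problem* (1.1), (1.2) *with $f,\varphi_0\in C^1$ and $\nabla f$ of modulus $\omega$, each $\varepsilon^2$-optimal solution lies within $\varepsilon$ of one satisfying the strong $\varepsilon$-conditions.*

(ii) *Otherwise there is a constraint* (1.2) *in $\mathbb R^3$, with $\Theta$ a line and $\nabla f$ of modulus $\omega$, whose feasible set is the subspace $\{y\in\Theta,\ x_1=2y_1\}$ and which has the following property. For every cost*
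$$\varphi_0(x,y)=x_1-2y_1+\psi(x,y),\qquad\psi\in C^1,\quad\|\nabla\psi\|\le1/10,$$
*and every $\varepsilon<1/10$, no feasible point satisfies the strong $\varepsilon$-conditions. For $\psi=0$, every feasible point is optimal.*

*Proof.* Part (i) follows from [2]. Take $r_k\downarrow0$ with $\omega(r_k)\le Lr_k$. Dividing a segment into steps of length $r_k$, and using continuity of $\nabla f$ on the remainder, shows that $\nabla f$ is $L$-Lipschitzian. Hence $D^*(\nabla f)(y)(0)=\{0\}$. By (2.1), $x_G^*=0$ forces $z_G^*=0$ and then $y_G^*=0$. So the qualification condition holds, and [2, Theorem 4.2] applies.

For (ii), take $f$ and $\Theta$ from Lemma 5.2. The feasible set is as stated because $f(t,0,0)=t^2$. Suppose that (5.1) holds at a feasible point with $\varepsilon<1/10$, and put $p:=z_G^*$ and $w:=y_G^*$. By (2.1), $x_G^*=-p$ and $w\in D^*(\nabla f)(y)(p)$. Since $y_Q^*\in\Theta^\perp$, the $x_1$- and $y_1$-components of (5.1) give

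$$|p_1-1|<\tfrac15,\qquad|w_1-2|<\tfrac15.$$

Then $p_1>0$ and $w_1>\frac95>\frac32p_1$, which contradicts (5.3). ■

**Remark 5.4.** (extent of the failure). The proof of (ii) does not use the bound on $z_G^*-z_Q^*$, the almost optimality of the point, or its distance from a given solution. Dropping all three requirements therefore does not restore the conclusion of [2, Theorem 4.2].

**Remark 5.5.** (comparison of the weak and strong forms). Take $\psi=0$ and $\omega(r)=r\log(1/r)$ for small $r$. Then $\nabla f$ is locally $\alpha$-Hölder for every $\alpha<1$. By Theorem 3.2, every feasible point has $(\varepsilon,\varepsilon)$-certificates of size $O(\varepsilon^{-\eta})$ for each $\eta>0$. Yet no feasible point satisfies the strong conditions with $\varepsilon<1/10$ and multipliers of any size. Thus the use of infeasible points in the weak conditions is essential, even when the solution map is linear.
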